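\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\AF}{\mathcal A_{\mathcal F}}
\DeclareMathOperator{\Lip}{Lip}

\title{Universal Interpolation of Deep Neural Networks by Two Shears}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Cheng, Li, Lin and Shen: the flows of an affine invariant family of Lipschitz vector fields interpolate all finite data with distinct inputs and distinct targets if and only if some field in the family is not affine. The proof uses the fundamental theorem of calculus and linear algebra. It needs no Fourier analysis, no density theorem and no controllability criterion. The interpolant is a composition of two shears, each found by inverting one matrix. As a by-product, $2N$ constant controls, or $2N$ layers of a discrete residual network, suffice for $N$ samples in any dimension $d\ge2$, whatever the non-linearity. A short additional argument covers ordered data in dimension one.
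\end{abstract}

\noindent\textbf{Keywords.} deep neural networks, universal interpolation, affine invariance, shear maps

\smallskip
\noindent\textbf{MSC codes.} 93B05, 41A05, 68T07

\section{Introduction}

A deep network builds a complicated map by composing simple ones, and a basic test of this mechanism is whether it can fit every finite training set at fixed width. The standard example is the residual network (ResNet)~\cite{He}, with layers
\begin{equation}\label{eq:resnet}
x\longmapsto x+hW_s\sigma(A_sx+b_s),\qquad s=1,\dots,S.
\end{equation}
Here $h>0$ is a step size, $W_s,A_s\in\R^{d\times d}$ and $b_s\in\R^d$ are weights, and the activation $\sigma$ acts on each coordinate. Reading depth as time~\cite{E} leads to the control system
\begin{equation}\label{eq:node}
\dot x(t)=W(t)\sigma\big(A(t)x(t)+b(t)\big).
\end{equation}
To fit a training set is then to steer finitely many points to their targets with a common control. A system that can always do so has the \emph{universal interpolation property} (UIP)~\cite{CLT}.

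The UIP of \eqref{eq:node} was first obtained for particular classes of activations, by direct constructions~\cite{LLS,RZ} or by Lie brackets~\cite{TG}. Cheng, Li, Lin and Shen~\cite[Theorem~2.6]{CLLS} then showed that the shape of the activation is irrelevant. For a family of Lipschitz fields that is \emph{affine invariant}, as the right-hand sides of \eqref{eq:node} are, the UIP fails only if every field is affine. Their proof combines a controllability criterion in $\R^{Nd}$ with the Fourier analysis of tempered distributions.

In this paper we prove their theorem, under the same hypotheses, in about a page. Affine invariance supplies fields that depend only on a linear coordinate $u\cdot x$ and leave that coordinate unchanged. For such fields, composing the flows amounts to adding the fields, so the interpolation conditions are linear equations. One integration and one differentiation show that these equations are solvable. Two choices of $u$ then carry any inputs to any targets. This two-stage scheme is known for ReLU-type activations~\cite{RZ,AHZ}; we show that it proves the general theorem.

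\section{Formulation and Results}

We recall the setting of~\cite{CLLS}, state the theorem, and compare our argument with earlier ones.

\subsection{Control system and flow map}

A \emph{control family} is a non-empty set $\F$ of globally Lipschitz maps $\R^d\to\R^d$. For $g\in\F$, let $\varphi^g_t$ be the time-$t$ flow map of $\dot x=g(x)$. Piecewise constant controls generate the \emph{attainable set}
\[
\AF:=\big\{\varphi^{g_n}_{t_n}\circ\cdots\circ\varphi^{g_1}_{t_1}\ \big|\ n\ge1,\ g_k\in\F,\ t_k\ge0\big\}.
\]
We write $e_1,\dots,e_d$ for the standard basis of $\R^d$ and $\Lip(\cdot)$ for the Lipschitz constant.

\subsection{Universal interpolation property and affine invariance}

We assume $d\ge2$ except in Section~\ref{sec:1d}.

\begin{definition}[Exact UIP]\label{def:uip}
A control family $\F$ has the \emph{exact UIP} if, whenever $N\ge1$ and each of $x_1,\dots,x_N$ and $y_1,\dots,y_N$ is a list of distinct points of $\R^d$, some $\varphi\in\AF$ satisfies $\varphi(x_i)=y_i$ for all $i$.
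\end{definition}

\begin{definition}[Affine invariance]
A control family $\F$ is \emph{affine invariant} if it contains $x\mapsto Wf(Ax+b)$ for all $f\in\F$, $W,A\in\R^{d\times d}$ and $b\in\R^d$.
\end{definition}

\subsection{Main results}

The equivalence below is the theorem of Cheng, Li, Lin and Shen, who use the word ``non-linear'' for non-affine. The bound $2N$ comes from the present proof.

\begin{theorem}\label{thm:main}
An affine invariant control family $\F$ has the exact UIP if and only if some $f\in\F$ has a non-affine component. In that case, $N$ samples can always be interpolated by a composition of $2N$ time-one flow maps of fields in $\F$.
\end{theorem}

Each flow that we use coincides with its own Euler step, so the result passes to discrete networks with no error.

\begin{corollary}\label{cor:resnet}
Let $\sigma:\R\to\R$ be Lipschitz and non-affine, and let $h>0$. Any $N$ samples as in Definition~\ref{def:uip} are interpolated exactly by a ResNet \eqref{eq:resnet} with $S=2N$ layers and weight matrices of rank at most one.
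\end{corollary}

We now compare the proof with earlier work. The argument in~\cite{CLLS} has a geometric half and an analytic half. The geometric half reduces the UIP to a rank condition in $\R^{Nd}$, using local inversion of a composition of flows and the connectedness of the space of $N$-point configurations. The analytic half verifies that condition. It uses the Fourier transform of a tempered distribution, a lemma on supports, a Vandermonde determinant, and the structure theorem for distributions supported at a point. We replace the first half by the explicit formula \eqref{eq:add} and the second by the identity \eqref{eq:derivative}.

Later general criteria for exact interpolation start from an approximation property. Cai and Duan~\cite[Theorem~2.11]{CD} combine local interpolation with the uniform approximation of diffeomorphisms, which for affine invariant families is proved in~\cite{DC}. Liu, L\"u and Zuazua~\cite{LLZ} treat dense linear classes of fields by a degree argument. Our proof has no approximation step.

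The closest construction is that of \'Alvarez-L\'opez, Hadj Slimane and Zuazua~\cite[Theorem~1 and Remark~2]{AHZ}, which builds on~\cite{RZ}. They freeze one coordinate while adjusting the others, and then adjust the frozen one. With a single neuron this takes $2N$ constant controls. We take this scheme from them; moving finite sets by shears is also classical in complex analysis, see for example~\cite{RR}. They assume that the activation vanishes on one half-line and is positive on the other, which allows the points to be placed one after another. We drop this assumption by placing all the points at once.

To do so we need an invertible matrix of activation values, provided by Lemma~\ref{lem:matrix}. The statement of that lemma is known. It follows from~\cite[Theorem~5.1]{Pinkus}, which rests on the density theorem of~\cite{LLPS}; see also~\cite{Ito}. Since it is the only analytic point in the argument, we prove it from scratch. We start from a linear relation, as in~\cite{CLLS,Pinkus}, and then apply two old devices. One is to integrate a functional equation in order to gain a derivative~\cite{Aczel}. The other is to average over ever larger sets, as in Nelson's proof of Liouville's theorem~\cite{Nelson}.

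\section{Proof of Main Results}

Sections~\ref{sec:prelim} and~\ref{sec:proof} contain the whole proof and rely on none of the works cited above.

\subsection{Preliminaries}\label{sec:prelim}

In both lemmas, $\sigma:\R\to\R$ is Lipschitz and non-affine.

\begin{lemma}\label{lem:matrix}
For any distinct $z_1,\dots,z_N\in\R$ there are $a_k,\beta_k\in\R$, $1\le k\le N$, such that the matrix $[\sigma(a_kz_i+\beta_k)]_{i,k=1}^N$ is invertible.
\end{lemma}

\begin{proof}
It suffices to show that the vectors $(\sigma(az_i+\beta))_{i=1}^N$, with $a,\beta\in\R$, span $\R^N$. Suppose that some $c\ne0$ is orthogonal to all of them. After relabelling and rescaling, $c_1=-1$. Put $\delta_i=z_i-z_1$, which is non-zero for $i\ge2$, and take $\beta=s-az_1$. Then
\[
\sigma(s)=\sum_{i\ge2}c_i\,\sigma(s+a\delta_i)\qquad\text{for all }s,a\in\R.
\]
Integrating over $a\in[0,R]$, where $R>0$, gives
\[
R\,\sigma(s)=\sum_{i\ge2}\frac{c_i}{\delta_i}\int_s^{s+R\delta_i}\sigma(r)\,dr.
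\]
The right-hand side is differentiable in $s$ because $\sigma$ is continuous. Hence $\sigma$ is differentiable, and
\begin{equation}\label{eq:derivative}
R\,\sigma'(s)=\sum_{i\ge2}\frac{c_i}{\delta_i}\big(\sigma(s+R\delta_i)-\sigma(s)\big).
\end{equation}
Therefore $\Lip(\sigma')\le\frac2R\Lip(\sigma)\sum_{i\ge2}|c_i/\delta_i|$. Letting $R\to\infty$ shows that $\sigma'$ is constant. So $\sigma$ is affine, a contradiction.
\end{proof}

By a \emph{shear field} we mean a vector field of the form
\begin{equation}\label{eq:shear}
x\longmapsto v\,\sigma(w\cdot x+\beta),\qquad v,w\in\R^d,\quad v\cdot w=0,\quad\beta\in\R.
\end{equation}

\begin{lemma}\label{lem:shear}
Let $u,p_1,\dots,p_N,q_1,\dots,q_N\in\R^d$. Suppose that $u\cdot p_i=u\cdot q_i=z_i$ for each $i$, with $z_1,\dots,z_N$ distinct. Then there are shear fields $g_1,\dots,g_N$ such that $\varphi_1^{g_N}\circ\cdots\circ\varphi_1^{g_1}$ sends each $p_i$ to $q_i$.
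\end{lemma}

\begin{proof}
Take $a_k,\beta_k$ from Lemma~\ref{lem:matrix} and solve the linear system
\begin{equation}\label{eq:system}
\sum_{k=1}^N\sigma(a_kz_i+\beta_k)\,v_k=q_i-p_i,\qquad i=1,\dots,N,
\end{equation}
for $v_1,\dots,v_N\in\R^d$. Each $v_k$ is a linear combination of the vectors $q_i-p_i$, so $u\cdot v_k=0$. Thus $g_k(x):=v_k\,\sigma(a_k\,u\cdot x+\beta_k)$ is a shear field. Each $g_k$ depends only on $u\cdot x$, and each of their flows conserves $u\cdot x$. Consequently $\varphi_t^{g_k}(x)=x+tg_k(x)$, and
\begin{equation}\label{eq:add}
\varphi_1^{g_N}\circ\cdots\circ\varphi_1^{g_1}(x)=x+\sum_{k=1}^Ng_k(x).
\end{equation}
By \eqref{eq:system}, this map sends $p_i$ to $q_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Sufficiency takes two steps:
\begin{enumerate}
\item restrict a non-affine component to a line, which produces shear fields in $\F$;
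\item apply Lemma~\ref{lem:shear} twice, passing through an intermediate set of points.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If every field in $\F$ is affine, then so is every map in $\AF$. No affine map sends $0,e_1,2e_1$ to $0,e_1,3e_1$, so the UIP fails.

Conversely, let the component $f_\ell$ of $f\in\F$ be non-affine.

\emph{Step 1.} A function that is affine on every line preserves affine combinations of two points, and so is affine. Hence there are $p,\xi\in\R^d$ for which the Lipschitz function $\sigma(s):=f_\ell(p+s\xi)$ is non-affine. With $W=ve_\ell^\top$, $A=\xi w^\top$ and $b=p+\beta\xi$, we have
\[
Wf(Ax+b)=v\,\sigma(w\cdot x+\beta).
\]
So $\F$ contains all the shear fields \eqref{eq:shear} for this $\sigma$.

\emph{Step 2.} Let $x_i,y_i$ be as in Definition~\ref{def:uip}. Finitely many proper subspaces cannot cover $\R^d$. We may therefore choose $u\ne0$ outside the hyperplanes $(x_i-x_j)^\perp$, $i\ne j$. Since $d\ge2$, we may also choose $u'$ outside the line $\R u$ and the hyperplanes $(y_i-y_j)^\perp$, $i\ne j$. Then the numbers $u\cdot x_i$ are distinct, and so are the numbers $u'\cdot y_i$. As $u$ and $u'$ are linearly independent, there are points $m_i\in\R^d$ with
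\[
u\cdot m_i=u\cdot x_i,\qquad u'\cdot m_i=u'\cdot y_i,\qquad i=1,\dots,N.
\]
Lemma~\ref{lem:shear} with $u$ gives $N$ flows whose composition takes each $x_i$ to $m_i$. Lemma~\ref{lem:shear} with $u'$ gives $N$ more whose composition takes each $m_i$ to $y_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:resnet}]
Step 2, applied to the given $\sigma$, interpolates the samples by $2N$ maps of the form $x\mapsto x+v\,\sigma(w\cdot x+\beta)$. Such a map is a layer \eqref{eq:resnet} with $W_s=h^{-1}ve_1^\top$, $A_s=e_1w^\top$ and $b_s=\beta e_1$.
\end{proof}

\subsection{Discussions and Extensions}

We first treat the one-dimensional version of the theorem, which is stated in~\cite[Sec.~3.3.1]{CLLS}. We then record how much of each hypothesis the proof has used.

\subsubsection{One-dimensional systems}\label{sec:1d}

Flow maps on $\R$ are increasing, so for $d=1$ Definition~\ref{def:uip} is restricted to inputs and targets in
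\[
\Omega:=\{(x_1,\dots,x_N)\in\R^N\mid x_1<\dots<x_N\}.
\]
The only shears of a line are translations. Here we therefore keep the open-orbit argument of~\cite[Proposition~3.2]{CLLS}, with Lemma~\ref{lem:matrix} in place of the Fourier analysis. We prove openness by a contraction, so that the flows need not be differentiable. We claim no bound on the number of flows in this case.

\begin{proposition}
An affine invariant control family $\F$ on $\R$ has the exact UIP if and only if it contains a non-affine function.
\end{proposition}

\begin{proof}
Necessity is proved as before. For sufficiency, let $\sigma\in\F$ be non-affine. Since $\F=-\F$, the set $\AF$ is a group, and it acts on $\Omega$ coordinatewise. Its orbits partition the convex set $\Omega$. So there is only one orbit, provided that the orbit of every $X=(x_1,\dots,x_N)\in\Omega$ contains a neighbourhood of $X$.

By Lemma~\ref{lem:matrix}, there are $g_k=\sigma(a_k\,\cdot+\beta_k)\in\F$ such that $[g_k(x_i)]_{i,k=1}^N$ is invertible. For $\theta\in\R^N$, let $x_i(t;\theta)$ start at $x_i$ and follow the field $\theta_kg_k\in\F$ during $k-1\le t\le k$, for $k=1,\dots,N$. At time $N$ the points have reached
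\[
X+M(\theta)\theta,\qquad\text{where}\quad M_{ik}(\theta):=\int_{k-1}^kg_k\big(x_i(t;\theta)\big)\,dt.
\]
By Gr\"onwall's inequality, $x_i(t;\theta)$ is bounded and Lipschitz in $\theta$ on $\{|\theta|\le1\}$, uniformly in $t\in[0,N]$. Hence $M$ is Lipschitz there. As $M(0)=[g_k(x_i)]$ is invertible, there are $r,K>0$ such that on the ball $\{|\theta|\le r\}$ the inverse $M(\theta)^{-1}$ exists, is bounded by $K$ in operator norm, and is $K$-Lipschitz. If $K|Y-X|\le\min\{r,1/2\}$, then
\[
\theta\longmapsto M(\theta)^{-1}(Y-X)
\]
is a contraction of this ball into itself. Its fixed point satisfies $X+M(\theta)\theta=Y$, so $Y$ lies in the orbit of $X$.
\end{proof}

\subsubsection{Conditions under weaker assumptions}

Let $d\ge2$ again. Affine invariance entered only in Step 1. Thus, for every non-affine Lipschitz $\sigma$, the shear fields \eqref{eq:shear} alone form a family with the exact UIP. For ReLU this is noted in~\cite{ACZL}.

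The flow of a shear field translates each of a family of parallel hyperplanes within itself, so it preserves volume by Fubini's theorem. For any composition $\varphi$ of such flows, the set $\{|\varphi|<1/2\}$ therefore has volume $2^{-d}|B|$, where $B$ is the unit ball. It follows that
\[
\int_B|\varphi(x)|^p\,dx\ge2^{-p}(1-2^{-d})|B|,\qquad1\le p<\infty,
\]
and these maps cannot approximate the zero map in $L^p(B)$. This is the volume obstruction by which~\cite[Theorem~2.9(1)]{CLLS} shows that universal interpolation does not imply universal approximation. Here the example is obtained without computing Lie brackets.

\subsubsection{Locally Lipschitz control family}

The flow $x\mapsto x+tg(x)$ of a shear field exists for all time, however fast $\sigma$ grows. The global Lipschitz bound was therefore needed only in Lemma~\ref{lem:matrix}. By~\cite[Theorem~5.1]{Pinkus}, if $\sigma$ is continuous and not a polynomial, then linear combinations of the functions $z\mapsto\sigma(az+\beta)$ take arbitrary values at any $N$ distinct points. The conclusion of Lemma~\ref{lem:matrix} thus holds for such $\sigma$. Consequently, for $d\ge2$, Steps 1 and 2 give exact interpolation by $2N$ flows for any affine invariant family of locally Lipschitz fields in which some component of some field is non-polynomial along some line. For a polynomial $\sigma$ of degree $n$, the conclusion of Lemma~\ref{lem:matrix} fails once $N>n+1$, and the argument does not apply.

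\end{document}
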